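# How Often Must a Perturbed History Be Redrawn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed-history exploration in a linear bandit (LinPHE) acts greedily on a least-squares fit to rewards mixed with random pseudo-rewards. It redraws all past pseudo-rewards in each of its $n$ rounds. We ask how many of these redraws are needed. With $d$ features and $K$ arms, we show that $\tilde O(\sqrt{d\min\{d,\log K\}})$ redraws, at times fixed in advance, preserve the $\tilde O(d\sqrt{n\min\{d,\log K\}})$ regret bound of LinPHE. Earlier lazy methods keep several models and redraw at least of order $d$ times. Our count is tight up to logarithmic factors at both ends of the range of $K$, even against adaptive redraw times. With $d+1$ arms, $\sqrt d/\log^3 d$ redraws can give linear regret. On a ball, so can a constant multiple of $d$ redraws.

## 1 INTRODUCTION

In a *stochastic linear bandit* [1], an agent repeatedly pulls an arm, represented by a vector in $\mathbb R^d$, and receives a reward whose mean is an unknown linear function of that vector. Kveton et al. [11] showed that the agent can explore by randomizing its training data. Their algorithm, LinPHE, attaches coin flips, called *pseudo-rewards*, to every past observation. It fits one linear model to the result and pulls the best arm under that model.

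LinPHE flips all of its coins again in every round. We call this operation a *redraw*. Redraws make the pseudo-rewards independent of the pulled arms, and both the concentration and the anti-concentration bounds in [11] rely on this independence. They also relabel the whole training set. Between redraws, the model only has to absorb one new example per round.

It is therefore natural to ask how rarely LinPHE can redraw. One expects about $d\log n$ redraws to be needed, one for each doubling of the determinant of the sample covariance matrix. Up to logarithms, this is the count obtained for related methods that keep several models [3, 8]. We show that, with polynomially many arms, the answer is instead about $\sqrt d$.

We have three results. First, $\tilde O(\sqrt{d\min\{d,\log K\}})$ redraws preserve the regret bounds known for LinPHE [11, 13] (Theorem 2). Second, there is a problem with $d+1$ arms where $\sqrt d/\log^3d$ redraws give linear regret, however they are timed (Theorem 7). Third, on a ball, $\Omega(d)$ redraws are necessary (Theorem 8). The upper bound rests on an estimate of how much of its perturbation a greedy agent can unlearn between redraws.

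## 2 SETTING

We write $\|x\|_M=\sqrt{x^\top Mx}$, and $\mathbf 1\{E\}$ for the indicator of event $E$. Logarithms are natural.

The arms form a compact set $\mathcal X\subset\mathbb R^d$ with $2\le K\le\infty$ elements. In round $t$, the agent pulls $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$, whose mean given the past and $X_t$ is $X_t^\top\theta_*$. All mean rewards lie in $[0,1]$. Let $x_*$ be an optimal arm, $\mu_*=x_*^\top\theta_*$, and $\Delta_t=\mu_*-X_t^\top\theta_*$. For a horizon $n>\max\{d,2\}$, the expected regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_t .$$

As in [11], a problem comes with $d$ arms $b_1,\dots,b_d$ that form a basis. Let $\Lambda\ge1$ be the largest squared Euclidean norm of an arm written in this basis. If the basis has maximal volume, Cramer's rule gives $\Lambda\le d$. The notation $\tilde O$ hides logarithms of $n$, $d$ and $\Lambda$, but not of $K$.

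## 3 LAZY PERTURBED-HISTORY EXPLORATION

Fix an integer *perturbation scale* $a\ge1$. A *pseudo-reward* is a random variable $\xi=\sum_{j=1}^a(Z_j-1/2)$, where the $Z_j$ are i.i.d. $\mathrm{Ber}(1/2)$. Its variance is $\sigma^2=a/4$.

> **Algorithm 1 (LazyPHE).** Inputs: scale $a$ and redraw times $d+1=t_1<t_2<\cdots$.
>
> Pull $b_1,\dots,b_d$ in rounds $1,\dots,d$. Then, for $t=d+1,\dots,n$:
>
> 1. If $t$ is a redraw time, draw fresh i.i.d. pseudo-rewards $\xi_1,\dots,\xi_{t-1}$.
> 2. Set $G_t=\sum_{\ell<t}X_\ell X_\ell^\top$ and $\tilde\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell(Y_\ell+\xi_\ell)$.
> 3. Pull $X_t\in\arg\max_{x\in\mathcal X}x^\top\tilde\theta_t$ and observe $Y_t$.
> 4. Draw one new pseudo-reward $\xi_t$.

We omit regularization, because the initial pulls make $G_t$ invertible. We also center the pseudo-rewards, so that no constant feature is required. When there is one, as in [11], centering shifts all estimated rewards equally. In that case, LazyPHE with a redraw in every round is exactly unregularized LinPHE.

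Our upper bound uses the geometric schedule
$$t_{k+1}=t_k+\lceil t_k/r\rceil, \tag{1}$$
where $r\ge1$ is an integer. Since $t_k\ge(1+1/r)^{k-1}$, it makes at most $1+2r\log n$ redraws in $n$ rounds. The rounds $t_k\le t<t_{k+1}$, up to round $n$, form *epoch* $k$.

### 3.1 Informal Justification

Right after a redraw, the model overestimates $x_*$ with constant probability. The danger is that the agent then pulls other overestimated arms, corrects their estimates, and drags down the estimate of $x_*$ with them.

Suppose that an epoch reduces the squared confidence width of $x_*$ by a fraction $\alpha$ and increases $\log\det G_t$ by $D$. We will see that the drag is at most about $\sqrt{\alpha D\log K}$ standard deviations of the perturbation. Over the whole run, the values of $D$ sum to about $d\log n$. The values of $\alpha$ sum to only about $\log n$, because they concern a single direction. By the Cauchy–Schwarz inequality, the total drag is about $\sqrt{d\log K}\,\log n$. So only that many epochs can lose their optimism in this way.

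### 3.2 Efficient Implementation

Between redraws, the Sherman–Morrison formula updates $\tilde\theta_t$ in $O(d^2)$ time. A redraw in round $t$ takes $t-1$ binomial samples and $O(td)$ arithmetic operations. Under (1), the redraw times sum to at most $(r+1)n$. For the value of $r$ in Table 1, the amortized cost of a round is therefore $\tilde O(d^2)$, plus one linear optimization over $\mathcal X$.

## 4 ANALYSIS

Section 4.1 collects notation and basic facts. Section 4.2 bounds the regret of any greedy agent that has been optimistic often enough in the past. Section 4.3 applies this bound to LazyPHE.

### 4.1 Notation

| Constant | Value |
|---|---|
| $L$ | $\log(n\Lambda)$ |
| $\kappa$ | $\min\{d,\log K\}+\log n$ |
| $a$ | $\lceil 256\,dL\rceil$ |
| $\sigma^2$ | $a/4$ |
| $r$ | $\lceil 2^{14}L\sqrt{d\kappa}\rceil$ |

*Table 1: Constants in the upper bound. They are not optimized.*

For $t>d$, let
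$$\hat\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell Y_\ell,\qquad e_t=\tilde\theta_t-\hat\theta_t,\qquad w_t=\|X_t\|_{G_t^{-1}}^2 .$$
The Sherman–Morrison formula reads
$$G_{t+1}^{-1}=G_t^{-1}-\frac{G_t^{-1}X_tX_t^\top G_t^{-1}}{1+w_t}. \tag{2}$$
Every arm satisfies $xx^\top\preceq\Lambda G_{d+1}$. Hence
$$G_{n+1}\preceq e^LG_{d+1},\qquad \sum_{t=d+1}^n\frac{w_t}{1+w_t}\le\sum_{t=d+1}^n\log(1+w_t)=\log\frac{\det G_{n+1}}{\det G_{d+1}}\le dL. \tag{3}$$

Let $W$ be a fixed linear combination of i.i.d. pseudo-rewards, with variance $\tau^2>0$. It is a weighted sum of random signs, so it is symmetric and $\mathbb EW^4\le3\tau^4$. Hoeffding's lemma and the Paley–Zygmund inequality for $W^2$ give
$$\mathbb Ee^{zW}\le e^{z^2\tau^2/2}\ \text{ for all }z\in\mathbb R,\qquad \mathbb P(W\ge\tau/2)\ge 3/32. \tag{4}$$

Round $t>d$ is *optimistic* if $X_t^\top\tilde\theta_t\ge\mu_*$.

### 4.2 General Regret Bound

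Standard analyses [2, 11] need each round to be optimistic with constant probability given the past. This fails within an epoch. We instead compare the pulled arm with the average arm pulled in earlier optimistic rounds. The resulting bound is deterministic.

**Theorem 1.** *Let $n_0\ge d$ and $p\in(0,1]$. Consider any run in which $X_t\in\arg\max_x x^\top\tilde\theta_t$ for all $d<t\le n$. Let $h_t=\min\{1,|X_t^\top(\tilde\theta_t-\theta_*)|\}$ and suppose that*

1. *$\|\tilde\theta_t-\theta_*\|_{G_t}^2\le H$ for all $d<t\le n$;*
2. *$\sum_{t=d+1}^nh_t^2\le H$;*
3. *every round $n_0<t\le n$ is preceded by at least $pt$ optimistic rounds.*

*Then $\sum_{t=1}^n\Delta_t\le n_0+5\sqrt{Hn/p}$.*

*Proof.* Fix $t>n_0$. Let $O$ be the set of optimistic rounds before $t$, and let $\bar x=|O|^{-1}\sum_{\ell\in O}X_\ell$. For $\ell\in O$ we have $\Delta_\ell\le h_\ell$. So condition 2 gives
$$\mu_*-\bar x^\top\theta_*\le\sqrt{H/|O|}.$$
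Since $\sum_{\ell\in O}X_\ell X_\ell^\top\preceq G_t$, condition 1 gives
$$\bar x^\top(\theta_*-\tilde\theta_t)\le\Big(\frac1{|O|}\sum_{\ell\in O}\big(X_\ell^\top(\theta_*-\tilde\theta_t)\big)^2\Big)^{1/2}\le\sqrt{H/|O|}.$$
Finally, $\bar x^\top\tilde\theta_t\le X_t^\top\tilde\theta_t$, because $\bar x$ is an average of arms. Adding the three inequalities yields $\mu_*\le X_t^\top\tilde\theta_t+2\sqrt{H/(pt)}$. As $\Delta_t\le1$, it follows that
$$\Delta_t\le h_t+2\sqrt{H/(pt)}.$$
Summing over $t$ bounds the regret by $n_0+\sqrt{Hn}+4\sqrt{Hn/p}$. ∎

### 4.3 Expected $n$-Round Regret of LazyPHE

**Theorem 2.** *Run LazyPHE with schedule (1) and the constants in Table 1. Then it makes $O(\sqrt{d\kappa}\,L\log n)$ redraws, and*
$$R(n)=O(dL\sqrt{\kappa n}).$$

With polynomially many arms, this is $\tilde O(d\sqrt n)$ regret from $\tilde O(\sqrt d)$ redraws. For arbitrary arm sets, it is $\tilde O(d^{3/2}\sqrt n)$ regret from $\tilde O(d)$ redraws.

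The proof uses four lemmas, all proved in Appendix A. The first is standard and controls the reward noise.

**Lemma 3 (Reward noise).** *With probability at least $1-1/n$, $\|\hat\theta_t-\theta_*\|_{G_t}\le\sigma/4$ for all $d<t\le n$.*

The arms pulled in an epoch depend on the pseudo-rewards drawn at its start. The next lemma handles this dependence. It reduces a statement about all sequences of pulls to a statement about subspaces spanned by arms.

**Lemma 4 (Projections).** *Let $g,y_1,\dots,y_N\in\mathbb R^d$, $\rho\ge0$, and $\Sigma=\sum_iy_iy_i^\top$. For an index set $A$, let $P_A$ be the orthogonal projection onto the span of $(y_i)_{i\in A}$. Suppose that $\|P_Ag\|^2\le\rho|A|$ whenever these vectors are linearly independent. Then*
$$g^\top\big(I-(I+\Sigma)^{-1}\big)g\le\rho\log\det(I+\Sigma).$$

We measure how much of the perturbation is unlearned in epoch $k$ by its *energy*,
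$$\mathcal E_k=\sum_{t\text{ in epoch }k}\frac{(X_t^\top e_t)^2}{1+w_t}.$$
The bound below does not depend on the number of epochs.

**Lemma 5 (Energy).** *With probability at least $1-2/n$, both $\sum_k\mathcal E_k$ and $\max_{d<t\le n}\|e_t\|_{G_t}^2$ are at most $72\sigma^2\kappa dL$.*

The last lemma makes Section 3.1 precise.

**Lemma 6 (Lasting optimism).** *With probability at least $1-4/n$, the conclusions of Lemmas 3 and 5 hold, and every round $3(d+1+r)<t\le n$ is preceded by at least $t/512$ optimistic rounds.*

*Proof of Theorem 2.* The number of redraws is at most $1+2r\log n$. For the regret, we work on the event in Lemma 6 and apply Theorem 1 with
$$H=145\sigma^2\kappa dL,\qquad p=1/512,\qquad n_0=3(d+1+r).$$
Condition 3 holds by Lemma 6. Condition 1 holds because
$$\|\tilde\theta_t-\theta_*\|_{G_t}^2\le2\|e_t\|_{G_t}^2+\sigma^2/8\le H.$$
For condition 2, let $z_t=X_t^\top(\tilde\theta_t-\theta_*)$. Then $z_t^2\le2(X_t^\top e_t)^2+\sigma^2w_t/8$. A minimum is at most a weighted average, so (3) gives
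$$\sum_t\min\{1,z_t^2\}\le\sum_t\frac{z_t^2+w_t}{1+w_t}\le2\sum_k\mathcal E_k+\Big(1+\frac{\sigma^2}{8}\Big)dL\le H.$$
The complementary event contributes at most $4$ to the expected regret. Thus $R(n)\le n_0+5\sqrt{512Hn}+4$, and the claim follows from $\sigma^2=O(dL)$. ∎

## 5 LOWER BOUNDS

In this section the schedule may be *adaptive*. The decision to redraw may depend on the problem, on everything observed or drawn so far, and on independent randomness.

### 5.1 Few Arms

**Theorem 7.** *For every sufficiently large $d$ and every integer $1\le a\le d^{3/2}$, there is a problem with $K=d+1$, $\Lambda=1$, and deterministic rewards that has the following property. Under any adaptive schedule with at most $\sqrt d/\log^3d$ redraws, and any tie-breaking rule, with probability at least $1/2$ LazyPHE never pulls the optimal arm. For all $n$,*
$$R(n)\ge\frac{\sqrt a}{4d^{5/2}}\,n.$$

For example, take $n=d^8$ and $a$ from Table 1. On this problem, $O(\sqrt d\log^{5/2}d)$ redraws give regret $\tilde O(d^5)$ by Theorem 2, while $\sqrt d/\log^3d$ redraws give regret $\Omega(d^6)$.

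The problem contains about $d/2$ independent bad arms, which we call *decoys*. After a redraw, the agent corrects the decoys that look good and leaves the others alone. Their average estimate thus acquires a negative bias. During the first $m$ epochs, this bias has relative size about $1/m$ or more, while its random fluctuation is about $1/\sqrt d$. The optimal arm has a small component along the average decoy, so it stays hidden when $m\ll\sqrt d$.

This problem has no constant feature, so Theorem 7 concerns LazyPHE run on the given features. The next problem has one.

### 5.2 Many Arms

Let $\mathcal X=\{(y,1):y\in\mathbb R^{d-1},\ \|y\|\le1\}$ and $\theta_*=(u/2,1/2)$ for a unit vector $u$. Rewards are deterministic. The basis is $b_i=(y_i,1)$, where $y_1,\dots,y_d$ are the vertices of a regular simplex inscribed in the unit sphere. If all arms tie, the agent pulls $(0,1)$.

**Theorem 8.** *There is an absolute constant $c>0$ such that, on this problem, LazyPHE with any $a\ge1$ and any adaptive schedule with at most $cd$ redraws has $R(n)\ge(n-d)/8$.*

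Both theorems are proved in Appendix A.

## 6 RELATED WORK

Kveton et al. [11] introduced LinPHE and proved its finite-arm regret bound. Lee and Oh [13] proved a $\tilde O(d^{3/2}\sqrt n)$ bound with no dependence on $K$. Both redraw in every round.

The closest work is that of Ash et al. [3]. They build an exploration bonus from the maximum over logarithmically many models trained on random targets. For fixed arms, their lazy variant has $\tilde O(d\sqrt{n\log K})$ regret and redraws the targets $\tilde O(d\log K)$ times. They observe that the guarantee for LinPHE is not strong enough to support a lazy strategy. Theorem 2 attains the same regret rate with one greedy model and roughly the square root of their number of redraws.

Ensemble sampling [14] never redraws and instead keeps many perturbed histories. After Janz, Litvak and Szepesvári [10] showed that small ensembles suffice, Janz, Akhavan and Szepesvári [9] obtained $\tilde O(d^{3/2}\sqrt n)$ regret with $\Theta(d\log n)$ models. They also showed that $d/2$ models fail on a ball, and Theorem 8 adapts that lower bound to redraws. Hwang and Oh [8] obtain both regret rates in Theorem 2 with $\tilde O(d)$ models, each redrawn $O(d\log n)$ times. Their result allows changing arm sets, which ours does not.

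Our lower bounds concern exploration by perturbed histories only. Algorithms built on experimental design need very few batches [16].

Several of our tools are known. Charging pessimistic rounds to optimistic ones is the method of Abeille and Lazaric [2], who use an independent sample where we use a time average. The identity behind Lemma 4 is an expectation formula for determinantal point processes [5, 15]. The recursion in the proof of Lemma 5 is classical in least squares [12]. Hamidi and Bayati [7] used small biases summed over many coordinates to defeat Thompson sampling without variance inflation. In Theorem 7, the rewards are noiseless and the bias comes from the agent's own pseudo-rewards.

## 7 CONCLUSIONS

LinPHE needs very few of its redraws. At the perturbation scale used in the analysis, and up to logarithmic factors, the number needed is $\sqrt d$ for polynomially many arms and $d$ for arbitrary arm sets.

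Three questions remain. First, we have not shown that $\sqrt{d\log K}$ redraws are necessary for intermediate $K$. Second, we do not know whether Theorem 7 extends to problems with a constant feature. Third, our constants are conservative and we have run no experiments, so the best redraw rate in practice is unknown.

## A PROOFS

### A.1 Proof of Lemma 3

The noise $\eta_\ell=Y_\ell-X_\ell^\top\theta_*$ is conditionally $1/2$-sub-Gaussian. We apply the self-normalized bound in Theorem 1 of [1] with initial matrix $G_{d+1}$. It states that, with probability at least $1-1/n$, for all $t>d$,
$$\Big\|\sum_{\ell=d+1}^{t-1}X_\ell\eta_\ell\Big\|_{G_t^{-1}}^2\le\frac14\Big(\log\frac{\det G_t}{\det G_{d+1}}+2\log n\Big).$$
By (3), the right side is at most $dL$ for $t\le n$. Also $\|\sum_{\ell\le d}X_\ell\eta_\ell\|_{G_t^{-1}}^2\le\sum_{\ell\le d}\eta_\ell^2\le d$. Hence $\|\hat\theta_t-\theta_*\|_{G_t}\le2\sqrt{dL}\le\sigma/4$. ∎

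### A.2 Proof of Lemma 4

Let $\Psi$ have columns $y_1,\dots,y_N$, and let $\Psi_A$ consist of the columns in $A$. Expansion in principal minors gives
$$\det(I+\Psi^\top\Psi)=\sum_A\det(\Psi_A^\top\Psi_A),$$
where the empty set contributes $1$. So the weights $\omega_A=\det(\Psi_A^\top\Psi_A)/\det(I+\Psi^\top\Psi)$ sum to one and vanish on linearly dependent families.

Fix a unit vector $z$ and apply the same expansion to $(I-zz^\top)\Psi$, whose Gram matrix is $\Psi^\top\Psi-\Psi^\top zz^\top\Psi$. Dependent families still contribute zero. The matrix determinant lemma, used on both sides, gives
$$1-z^\top\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top z=\sum_A\omega_A(1-z^\top P_Az).$$
This holds for every unit $z$, and $\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top=I-(I+\Sigma)^{-1}$. Therefore
$$I-(I+\Sigma)^{-1}=\sum_A\omega_AP_A .$$
It follows that
$$g^\top\big(I-(I+\Sigma)^{-1}\big)g\le\rho\sum_A\omega_A|A|=\rho\operatorname{tr}\big(I-(I+\Sigma)^{-1}\big).$$
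Finally, apply $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\Sigma$. ∎

### A.3 Proof of Lemma 5

Consider an epoch with rounds $s\le t<s'$. Let $S=\sum_{\ell<s}X_\ell\xi_\ell$, evaluated just after the redraw in round $s$. Let $M_t=\sum_{\ell=s}^{t-1}X_\ell\xi_\ell$ collect the pseudo-rewards added since then. We have $e_t=G_t^{-1}S+G_t^{-1}M_t$, and we treat the two parts separately.

**Redrawn part.** Condition on the history before the redraw and let $g=G_s^{-1/2}S$. By (4), $\mathbb E\exp(z^\top g)\le\exp(\sigma^2\|z\|^2/2)$ for all $z\in\mathbb R^d$. Let $P$ be a fixed orthogonal projection of rank $j$, and let $\zeta$ be an independent standard normal vector. Then
$$\mathbb E\exp\frac{\|Pg\|^2}{4\sigma^2}=\mathbb E\exp\frac{\zeta^\top Pg}{\sqrt2\,\sigma}\le\mathbb E\exp\frac{\|P\zeta\|^2}{4}=2^{j/2}. \tag{5}$$

We claim that, with probability at least $1-n^{-3}$,
$$\|Pg\|^2\le16\sigma^2\kappa\operatorname{rank}(P) \tag{6}$$
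for every projection $P$ onto a subspace spanned by vectors $G_s^{-1/2}x$ with $x\in\mathcal X$.

- Suppose that $\log K\le d$. There are at most $K^j$ such subspaces of dimension $j$. By (5) and Markov's inequality, the failure probability is at most $\sum_{j\ge1}K^j2^{j/2}(Kn)^{-4j}\le n^{-3}$.
- Suppose that $\log K>d$. Then (5) with $P=I$ gives $\mathbb P(\|g\|^2>16\sigma^2\kappa)\le2^{d/2}e^{-4d}n^{-4}\le n^{-3}$. This suffices because $\|Pg\|\le\|g\|$.

Assume (6), and apply Lemma 4 to the vectors $G_s^{-1/2}X_t$ for $s\le t<s'$. Together with (2), it gives
$$\sum_{t=s}^{s'-1}\frac{(X_t^\top G_t^{-1}S)^2}{1+w_t}=S^\top(G_s^{-1}-G_{s'}^{-1})S\le16\sigma^2\kappa\log\frac{\det G_{s'}}{\det G_s}.$$
With probability at least $1-n^{-2}$, (6) holds in all epochs. By (3), the left sides then sum to at most $16\sigma^2\kappa dL$. Taking $P=I$ in (6) also gives $\|S\|_{G_t^{-1}}^2\le\|g\|^2\le16\sigma^2\kappa d$.

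**New part.** From here on, $\xi_t$ denotes the pseudo-reward drawn in step 4 of round $t$. Let $Q_t=\|M_t\|_{G_t^{-1}}^2$ and $q_t=X_t^\top G_t^{-1}M_t$. By (2),
$$\|M_t+X_t\xi_t\|_{G_{t+1}^{-1}}^2=Q_t+\frac{w_t\xi_t^2+2q_t\xi_t-q_t^2}{1+w_t}.$$
The left side equals $Q_{t+1}$, unless a redraw resets $Q_{t+1}$ to zero. Since $Q_{d+1}=0$, for all $d<t\le n+1$,
$$Q_t+\sum_{\ell=d+1}^{t-1}\frac{q_\ell^2}{1+w_\ell}\le\sum_{\ell=d+1}^{t-1}\frac{w_\ell\xi_\ell^2}{1+w_\ell}+\sum_{\ell=d+1}^{t-1}\frac{2q_\ell\xi_\ell}{1+w_\ell}. \tag{7}$$

By (4), with probability at least $1-2n^{-2}$, all $\xi_\ell^2$ are at most $6\sigma^2\log n$. The first sum on the right is then at most $6\sigma^2dL\log n$.

The second sum is a martingale. We apply Ville's inequality to its exponential supermartingale with parameter $1/(4\sigma^2)$. With probability at least $1-1/n$, for all $t$, the sum is at most
$$\frac12\sum_{\ell=d+1}^{t-1}\frac{q_\ell^2}{(1+w_\ell)^2}+4\sigma^2\log n.$$
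Substituting into (7), we get $Q_t\le10\sigma^2\kappa dL$ and $\sum_\ell q_\ell^2/(1+w_\ell)\le20\sigma^2\kappa dL$.

We combine the two parts using $(x+y)^2\le2x^2+2y^2$. Both quantities in the lemma are at most $2(16+20)\sigma^2\kappa dL$. The failure probability is at most $3n^{-2}+1/n\le2/n$. ∎

### A.4 Proof of Lemma 6

If $x_*=0$, every round after $d$ is optimistic. So let $x_*\ne0$, and define
$$v_t=\|x_*\|_{G_t^{-1}}^2,\qquad c_t=x_*^\top G_{t+1}^{-1}X_t.$$
By (2),
$$v_t-v_{t+1}=c_t^2(1+w_t). \tag{8}$$
Let epoch $k$ consist of the rounds $s\le t<s'$. Within it, $e_{t+1}=e_t+G_{t+1}^{-1}X_t(\xi_t-X_t^\top e_t)$. Therefore
$$x_*^\top e_t=x_*^\top e_s+\sum_{\ell=s}^{t-1}c_\ell\xi_\ell-\sum_{\ell=s}^{t-1}c_\ell X_\ell^\top e_\ell. \tag{9}$$

**Lucky epochs.** Let
$$N_t=\sum_{\ell=s}^{t-1}c_\ell\xi_\ell\,\mathbf 1\{v_s-v_{\ell+1}\le v_s/128\}.$$
Call the epoch *lucky* if $x_*^\top e_s\ge\sigma\sqrt{v_s}/2$ and $|N_t|\le\sigma\sqrt{v_s}/8$ throughout the epoch.

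Given the history before the redraw, $x_*^\top e_s$ is a linear combination of fresh pseudo-rewards with variance $\sigma^2v_s$. By (4), the first condition has probability at least $3/32$.

Both $c_\ell$ and $v_{\ell+1}$ are determined before $\xi_\ell$ is drawn, so $N_t$ is a martingale. By (8), its squared coefficients sum to at most $v_s/128$. By Doob's maximal inequality, the second condition has probability at least $1/2$, given the history up to and including the redraw.

Each epoch is thus lucky with probability at least $3/64$, given all earlier epochs. By the Azuma–Hoeffding inequality, a given block of $r$ consecutive epochs has fewer than $r/32$ lucky ones with probability at most $e^{-r/2048}\le n^{-8}$.

From now on, we assume that every such block has at least $r/32$ lucky epochs and that the conclusions of Lemmas 3 and 5 hold. This has probability at least $1-4/n$.

**Calm epochs.** Let $\alpha_k=1-v_{s'}/v_s$. Call the epoch *calm* if $\alpha_k\le1/128$ and $\alpha_k\mathcal E_k\le\sigma^2/64$. By (3), $\sum_k\alpha_k\le\log(v_{d+1}/v_{n+1})\le L$. So the number of epochs that are not calm is at most
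$$128\sum_k\alpha_k+\frac8\sigma\sum_k\sqrt{\alpha_k\mathcal E_k}\le128L+\frac8\sigma\sqrt{L\cdot72\sigma^2\kappa dL}\le196L\sqrt{d\kappa}\le\frac r{64}.$$

**Epochs that are lucky and calm.** In such an epoch, the middle term of (9) equals $N_t$. By (8) and the Cauchy–Schwarz inequality, the last term has magnitude at most $\sqrt{\alpha_kv_s\mathcal E_k}\le\sigma\sqrt{v_s}/8$. Hence
$$x_*^\top e_t\ge\sigma\sqrt{v_s}/4\ge\sigma\sqrt{v_t}/4.$$
Lemma 3 gives $x_*^\top\hat\theta_t\ge\mu_*-\sigma\sqrt{v_t}/4$. So $X_t^\top\tilde\theta_t\ge x_*^\top\tilde\theta_t\ge\mu_*$, and every round of the epoch is optimistic. Every block of $r$ consecutive epochs contains at least $r/64$ such epochs.

**Counting rounds.** Let $u_j=t_j+r$. By (1), $u_j/(2r)\le u_{j+1}-u_j\le u_j/r$. In particular, $t_{r+1}\le e(d+1+r)$. So a round $t>3(d+1+r)$ lies in an epoch $k>r$. For $k-r\le j<k$,
$$t\le u_{k+1}\le(1+1/r)^{r+1}u_j\le4u_j.$$
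Each of these $r$ epochs therefore has length at least $t/(8r)$. Together they contain at least $t/512$ optimistic rounds. ∎

### A.5 Proof of Theorem 7

Throughout, $d$ is sufficiently large, and all estimates are uniform in $a$. Let
$$m=\Big\lfloor\frac{\sqrt d}{\log^3d}\Big\rfloor,\quad \mu=\sigma d^{-3/4},\quad h=\frac{\mu}{\log d},\quad \delta=\frac{\mu}{\log^2d},\quad \varepsilon=d^{-5/4},\quad \gamma=d^{-7/4}.$$
The assumption $a\le d^{3/2}$ gives $\mu\le1/2$.

**The problem.** The basis arms are the standard unit vectors. Of these, $D=\lfloor d/2\rfloor$ are *decoys*, with reward $0$. The rest are *anchors*, with reward $\mu$. The last arm is
$$x_*=(1+\gamma)\,(\text{average of the anchors})+\varepsilon\,(\text{average of the decoys}).$$
Its reward is $(1+\gamma)\mu\le1$, and $\|x_*\|\le1$. Every other arm has gap at least $\gamma\mu=\sqrt a/(2d^{5/2})$. It suffices to show that, with probability $1-o(1)$, $x_*$ is never pulled.

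We need three facts about random walks. Let $A(T)$ be the average of the first $T$ terms of an i.i.d. sequence of pseudo-rewards. Let
$$\pi(T)=\exp\Big(-\frac{T(\mu-\delta)^2}{2\sigma^2}\Big),$$
and let $T_0\ge1$ be the least integer with $\pi(T_0)\le1/(4m)$. Since $\pi(1)\ge4/5$, we have $\pi(T)\ge1/(5m)$ for all $T\le T_0$.

**Lemma 9.** *There is an absolute constant $c_0>0$ such that*

- *(a) $\mathbb P(A(T)\le\delta\text{ for all }T\ge1)\ge d^{-4/5}$;*
- *(b) $\mathbb P(A(T')\ge\mu-\delta\text{ for some }T'\ge T)\le\pi(T)$ for all $T\ge1$;*
- *(c) $\mathbb P(A(T)\ge\mu+h)\ge c_0\pi(T)/\sqrt{\log d}$ for all $1\le T\le T_0$.*

*Proof.* (a) Let $W=\sup_{T\ge0}\sum_{j\le T}(\xi_j-\delta)$. The probability in question is $q=\mathbb P(W=0)$. By (4) and Ville's inequality, $W$ has an exponential tail, so $\mathbb EW<\infty$. We use Lindley's recursion $W=(\xi_1-\delta+W')^+$, where $W'\ge0$ has the law of $W$ [4]. Taking expectations,
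$$\delta=\mathbb E(\xi_1-\delta+W')^-\le\mathbb E\big[(|\xi_1|+\delta)\mathbf 1\{W=0\}\big]\le(\sigma\log d+\delta)q+\sqrt2\,\sigma e^{-(\log^2d)/4}.$$
The last term bounds $\mathbb E[|\xi_1|\mathbf 1\{|\xi_1|>\sigma\log d\}]$, by the Cauchy–Schwarz inequality and (4). Since $\delta/\sigma=d^{-3/4}/\log^2d$, we get $q\ge d^{-3/4}/(2\log^3d)\ge d^{-4/5}$.

(b) Let $z=(\mu-\delta)/\sigma^2$. On the event in question, the supermartingale $\exp(zT'A(T')-z^2\sigma^2T'/2)$ reaches $1/\pi(T)$. Apply Ville's inequality.

(c) Let $z=(\mu+h)\sqrt T/\sigma$. If $z\le1/2$, use (4). Otherwise $\sqrt T\ge d^{3/4}/4$. The Berry–Esseen theorem [6] for $aT$ fair coins then gives
$$\mathbb P(A(T)\ge\mu+h)\ge1-\Phi(z)-O(d^{-3/4}),$$
where $\Phi$ is the standard normal distribution function. Since $\log(1/\pi(T))\le\log d$,
$$\frac{z^2}2=\Big(\frac{\mu+h}{\mu-\delta}\Big)^2\log\frac1{\pi(T)}\le\log\frac1{\pi(T)}+O(1).$$
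Thus $1-\Phi(z)=\Omega(e^{-z^2/2}/z)=\Omega(\pi(T)/\sqrt{\log d})$. This dominates the error term, because $\pi(T)\ge d^{-1/2}$. ∎

**An auxiliary run.** Run the algorithm with the same schedule rule, but maximize over the basis arms only. Call the estimated reward of a basis arm its *index*, and let $\lambda_t$ be the largest index in round $t$. We show that, with probability $1-o(1)$,
$$x_*^\top\tilde\theta_t<\lambda_t\quad\text{for all }t>d. \tag{10}$$
On this event, the true run coincides with the auxiliary run and never pulls $x_*$.

In the auxiliary run, $G_t$ is diagonal. For each $k\le m$ and each basis arm $i$, draw in advance an independent infinite sequence of pseudo-rewards, with running averages $A_{k,i}(T)$. During epoch $k$, attach its $j$-th term to the $j$-th pull of arm $i$, counted from round $1$. This generates the pseudo-rewards with the correct law. In epoch $k$, an arm $i$ with $T$ pulls has index equal to its reward plus $A_{k,i}(T)$.

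**Step 1: the anchors keep $\lambda_t$ high.** Let $F_1$ be the event that, for every $k\le m$, some anchor has $\inf_TA_{k,i}(T)\ge-\delta$ and some anchor has $\sup_TA_{k,i}(T)\le\delta$. By Lemma 9(a) and symmetry, $F_1$ fails with probability at most $2m\exp(-d^{1/5}/2)=o(1)$.

On $F_1$, we always have $\lambda_t\ge\mu-\delta$. So a decoy is never pulled while its index is below $\mu-\delta$.

**Step 2: many decoys are rarely pulled.** Call decoy $i$ *light* if $A_{k,i}(T)<\mu-\delta$ for all $k\le m$ and $T\ge T_0$. By Lemma 9(b), each decoy is light with probability at least $3/4$, independently of the others. So the event $F_2$ that at least $D/2$ decoys are light has probability $1-o(1)$. On $F_1$, a light decoy is pulled at most $T_0$ times in the whole run.

**Step 3: the decoys are biased downward.** Define
$$\phi(y)=\begin{cases}\max\{y,-2\mu\},&y<\mu-\delta,\\ \mu+2\delta,&y\ge\mu-\delta.\end{cases}$$
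Let $\psi(y)$ be $y$ clipped to $[-2\mu,2\mu]$. Then
$$\phi(y)\le\psi(y)+3\delta\,\mathbf 1\{y\ge\mu-\delta\}-h\,\mathbf 1\{y\ge\mu+h\}.$$
By symmetry, $\mathbb E\psi(A(T))=0$. For $T\le T_0$, parts (b) and (c) of Lemma 9 give
$$\mathbb E\phi(A(T))\le\pi(T)\Big(3\delta-\frac{c_0h}{\sqrt{\log d}}\Big)\le-\frac{c_0\mu}{10m\log^{3/2}d}.$$
For $T>T_0$, part (b) gives $\mathbb E\phi(A(T))\le3\delta\pi(T)\le\mu/(m\log^2d)$.

Suppose that epoch $k$ starts. Let $T_{k,i}$ be the number of pulls of decoy $i$ before it, and define
$$U_k=\frac1D\sum_{\text{decoys }i}\phi\big(A_{k,i}(T_{k,i})\big),\qquad \beta=\frac{\mu\log d}{\sqrt d}.$$
Condition on the history before the $k$-th redraw. The counts are then fixed, and the summands are independent with values in $[-2\mu,2\mu]$. If at least $D/2$ of the counts are at most $T_0$, the conditional mean of $U_k$ is at most
$$-\frac{c_0\mu}{20m\log^{3/2}d}+\frac{\mu}{m\log^2d}\le-\frac{c_0\mu\log^{3/2}d}{40\sqrt d}\le-2\beta.$$
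In that case, Hoeffding's inequality bounds the conditional probability of $U_k>-\beta$ by $\exp(-D\log^2d/(8d))=o(1/m)$.

The condition on the counts holds in every epoch on $F_1\cap F_2$. By a union bound, with probability $1-o(1)$, event $F_1$ holds and $U_k\le-\beta$ in every epoch that starts.

**Step 4: the optimal arm stays hidden.** On this event, we verify (10) for a round $t$ in epoch $k$.

First suppose that $\lambda_t\le\mu+2\delta$. A decoy that began the epoch with index below $\mu-\delta$ has not been pulled since, so its index is unchanged. Every other decoy has index at most $\lambda_t\le\mu+2\delta$. In both cases, the current index is at most $\phi$ of the initial one. So the average decoy index is at most $U_k\le-\beta$, and
$$x_*^\top\tilde\theta_t\le(1+\gamma)\lambda_t-\varepsilon\beta\le\lambda_t+2\gamma\mu-\gamma\mu\log d<\lambda_t.$$

Now suppose that $\lambda_t>\mu+2\delta$. By $F_1$, some anchor has index at most $\mu+\delta$. It falls short of $\lambda_t$ by at least $\lambda_t\delta/(\mu+2\delta)\ge\lambda_t/(2\log^2d)$. The average anchor index is therefore at most $\lambda_t(1-1/(2d\log^2d))$. The average decoy index is at most $\lambda_t$. Hence
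$$x_*^\top\tilde\theta_t\le\lambda_t\Big(1+\gamma+\varepsilon-\frac1{2d\log^2d}\Big)<\lambda_t.$$
This proves (10) and the theorem. ∎

### A.6 Proof of Theorem 8

Let $m=\lfloor cd\rfloor$. We may assume $m\ge1$, since round $d+1$ is a redraw time. Let $B$ have columns $y_1,\dots,y_d$, let $\rho=d/(d-1)\le2$, and let $\mathbf 1_j$ be the all-ones vector in $\mathbb R^j$. Then
$$B\mathbf 1_d=0,\qquad BB^\top=\rho I,\qquad B^\top B=\rho(I-\mathbf 1_d\mathbf 1_d^\top/d),\qquad G_{d+1}=\operatorname{diag}(\rho I,d).$$
Draw in advance a $d\times m$ matrix $\Xi$ whose $k$-th column holds the pseudo-rewards of rounds $1,\dots,d$ in epoch $k$. In that epoch, these rounds contribute to $\sum_\ell X_\ell(Y_\ell+\xi_\ell)$ a vector whose first $d-1$ coordinates are the $k$-th column of
$$\Gamma=B\Xi+\tfrac\rho2\,u\mathbf 1_m^\top.$$
Let $V$ be the column span of $\Gamma$.

We claim that $X_t\in V\times\mathbb R$ for all $t>d$. Suppose that this holds in rounds $d+1,\dots,t-1$. Then $V\times\mathbb R$ contains $\sum_{\ell<t}X_\ell(Y_\ell+\xi_\ell)$. It is also invariant under $G_t$, and hence under $G_t^{-1}$. So it contains $\tilde\theta_t$. The greedy arm normalizes the first $d-1$ coordinates of $\tilde\theta_t$, or is $(0,1)$ if they vanish. This proves the claim by induction. Writing $P_V$ for the orthogonal projection onto $V$, we get
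$$\Delta_t\ge\tfrac12(1-\|P_Vu\|)\quad\text{for all }t>d.$$

The entries of $\Xi/\sigma$ are independent, centered and $1$-sub-Gaussian, with unit variance. By Theorem 4.6.1 of [17], there is an absolute constant $C$ such that the least singular value satisfies $s_{\min}(\Xi)\ge\sigma(\sqrt d-C\sqrt m)$ with probability at least $15/16$. By Markov's inequality, each of the bounds
$$\|\Xi^\top B^\top u\|\le4\sigma\sqrt{\rho m},\qquad \|\Xi^\top\mathbf 1_d\|\le4\sigma\sqrt{dm}$$
also holds with probability at least $15/16$.

Suppose that all three bounds hold. Since $\rho/2\le2\sigma\sqrt\rho$, we have $\|\Gamma^\top u\|\le6\sigma\sqrt{\rho m}$ and
$$s_{\min}(\Gamma)\ge\sqrt\rho\Big(s_{\min}(\Xi)-\frac{\|\Xi^\top\mathbf 1_d\|}{\sqrt d}\Big)-\frac\rho2\sqrt m\ge\sigma\sqrt\rho\,\big(\sqrt d-(C+6)\sqrt m\big).$$
For $c=(C+18)^{-2}$, it follows that $\|P_Vu\|\le\|\Gamma^\top u\|/s_{\min}(\Gamma)\le1/2$. So, with probability at least $13/16$, every round after $d$ has regret at least $1/4$. ∎
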